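# A Short Proof of the Enumeration Theorem for Binary Segmentation of Categorical Databases

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the optimal way to split the $n$ values of a categorical attribute into two groups when the target attribute has a fixed number $k\ge2$ of values. According to Morimoto, Fukuda, and Tokuyama, a quasiconvex criterion is maximized by a hyperplane cut, and all such cuts can be found by examining combinations of $k-1$ values. The delicate step is to distribute the points that lie on the hyperplane itself. We settle this step with one identity and an induction on the rank of the table of counts. The proof needs no general position assumption, perturbation of the data, linear programming, or theory of arrangements. It gives an algorithm with $O(n^k)$ time and $O(n)$ working space, when the table is given and arithmetic operations and evaluations of the criterion have unit cost.

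**Index Terms**—Value groups, binary segmentation, decision tree, convex hull, vertex enumeration, Gaussian elimination.

## 1 Introduction

A decision tree tests a categorical attribute by asking whether its value belongs to a chosen group. There are exponentially many groups. The main theorem of Morimoto, Fukuda, and Tokuyama [13] reduces the search to polynomially many, provided that the criterion is quasiconvex and the number of target values is fixed. Our purpose is to give a short and complete proof of this theorem.

### 1.1 Value Groups and Cuts

Let $N=\{1,\dots,n\}$ be the set of conditional values that occur in a relation, and let $k\ge 2$ be the number of target values that occur. The *atomic point* $\mathbf x_i\in\mathbb Z_{\ge0}^k\setminus\{0\}$ counts the records with conditional value $i$, separately for each target value. The *count table* is the $k\times n$ matrix with columns $\mathbf x_i$. We denote its rank by $d$, so $d\le k$.

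A *value group* is any subset $V\subseteq N$, and its *stamp point* is $\mathbf x(V)=\sum_{i\in V}\mathbf x_i$. Let $P$ be the set of all stamp points and $Conv(P)$ its convex hull. The task is to maximize an objective function $f$ over $P$.

Write $\|\mathbf x\|$ for the sum of the coordinates of $\mathbf x$. The *projected point* $\mathbf y_i\in\mathbb R^{k-1}$ consists of the first $k-1$ coordinates of $\mathbf x_i/\|\mathbf x_i\|$. A *cut* is the set of all $i$ whose projected points lie in a given open or closed halfspace.

### 1.2 Motivating Example

Take four records, no two of which share a conditional value or a target value. Then $n=k=4$, and the projected points are the corners of a tetrahedron. A group of two values has an entropy gain of one bit, which is optimal. A group of one or three values gains only $2-\frac34\log_2 3\approx0.81$ bits.

Algorithm 3.2 of [13] passes a plane through three projected points and takes the points of one halfspace. Whether the halfspace is open or closed, this never gives a group of two. Thus that algorithm, as printed, can miss the optimum. The enumeration theorem must allow the points on the hyperplane to go to different sides.

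Trying every distribution of these points is too expensive, because there may be many of them. For instance, all conditional values that never occur with some given target value project onto one hyperplane. A complete proof has to deal with such ties.

### 1.3 Main Results

Throughout, $k$ is fixed and the count table is given. An arithmetic operation, a comparison, or an evaluation of $f$ takes unit time. The following statement combines Lemma 2.1 and Theorems 3.2 and 3.3 of [13] with the time bound stated there.

**Main Theorem.** *The following hold for every count table.*

1. *The gini index, the entropy gain, and $\chi^2$ are convex on $Conv(P)$.*
2. *The vertices of $Conv(P)$ are exactly the stamp points of the cuts.*
3. *All vertices and their value groups can be listed, possibly with repetitions, by examining combinations of $d-1$ atomic points ($k-1$ for a table of full row rank). Each combination contributes a number of groups bounded in terms of $k$. The listing takes $O(n^k)$ time and $O(n)$ working space.*

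*Consequently, a value group maximizing any quasiconvex function on $Conv(P)$ can be found within the same bounds.*

Parts 1 and 2 already have proofs of a few lines, which we reproduce with credit. Our simplification concerns Part 3, where the difficulty lies. We prove a stronger statement in which ties are resolved by an *arbitrary* set $T$. This statement passes unchanged from one dimension to the next, so degenerate inputs need no separate treatment. The whole argument is Lemma 3.1 and Theorem 3.2.

Section 3.3 also recovers the faster exact bounds mentioned in [13]. We do not treat the sampling estimate or the probing heuristic of that paper.

## 2 Value Groups and Objective Functions

### 2.1 Criteria for Segmentation

Let $\mathbf r=\mathbf x(N)$ and $\mathbf q=\mathbf r/\|\mathbf r\|$. Given a function $g$ on probability vectors, put $G(\mathbf x)=\|\mathbf x\|\,g(\mathbf x/\|\mathbf x\|)$ and $G(0)=0$. Each of the three criteria has the form

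$$f(\mathbf x)=\frac{G(\mathbf x)+G(\mathbf r-\mathbf x)-G(\mathbf r)}{\|\mathbf r\|},\tag{1}$$

with $g$ as follows.

| Criterion | $g(\mathbf p)$ |
|---|---|
| gini index | $\sum_c p_c^2$ |
| entropy gain | $\sum_c p_c\log p_c$, where $0\log0=0$ |
| $\chi^2$ | $\Vert\mathbf r\Vert\sum_c (p_c-q_c)^2/q_c$ |

### 2.2 Convexity of the Criteria

**Definition 2.1.** A function $f$ is *quasiconvex* if $f((1-\gamma)\mathbf x+\gamma\mathbf x')\le\max\{f(\mathbf x),f(\mathbf x')\}$ for all $\mathbf x,\mathbf x'$ in its domain and $0\le\gamma\le1$.

This is the property called convexity in [13]. Every convex function has it. Each point of a polytope is a convex combination of vertices, so a quasiconvex function attains its maximum on $Conv(P)$ at a vertex.

**Lemma 2.1.** *The three criteria are convex on $Conv(P)$.*

**Proof.** In each case $g$ is a sum of convex functions of one variable. For nonzero $\mathbf x,\mathbf x'\ge0$, apply the convexity of $g$ to $\mathbf x/\|\mathbf x\|$ and $\mathbf x'/\|\mathbf x'\|$, with weights proportional to $\|\mathbf x\|$ and $\|\mathbf x'\|$. This gives $G(\mathbf x+\mathbf x')\le G(\mathbf x)+G(\mathbf x')$. Since also $G(\lambda\mathbf x)=\lambda G(\mathbf x)$ for $\lambda\ge0$, the function $G$ is convex on the nonnegative orthant. Hence (1) is convex on the box $0\le\mathbf x\le\mathbf r$, which contains $Conv(P)$. □

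### 2.3 Related Work

That some optimal group is a cut was shown for $k=2$ by Breiman et al. [5], and for general $k$ by Chou [7] and Burshtein et al. [6]; see also Coppersmith, Hong, and Hosking [8]. The proof of Lemma 2.1 is the textbook argument for perspective functions [4]. The proof of Theorem 3.1 below is the usual one for zonotopes, as in [13], [14].

Since $Conv(P)$ is a zonotope, general enumeration methods apply to it. We know of four approaches.

- **Arrangements.** The dual hyperplane arrangement can be constructed in full [10]. The analysis rests on the zone theorem [11].
- **Linear programming.** One can walk from vertex to vertex, testing each candidate with a linear program [1], [9].
- **Perturbation.** In general position, one can try every distribution of the $k-1$ points on each hyperplane. Onn [14, Lemma 2.2] outlines this proof, which is the one closest to [13]. For other inputs he refers to Hwang, Onn, and Rothblum [12], who perturb the points along the moment curve. One must then show that the perturbed points are generic, that every cut survives, and that the perturbed sign tests can be computed.
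- **Recursion on the dimension.** Each cell of an arrangement has a wall, which is a cell of the arrangement induced on one hyperplane. To use this, one proves that a wall exists, handles the hyperplanes that coincide after restriction, and lifts the lower-dimensional cells back. Ben-Ameur and Neto [2] give a recursive cell enumeration, which we recall as being of this type. We have not compared our proof with their full text.

The last approach is the closest to ours, and the idea of recursion is not new. Rotating a hyperplane onto one point after another appears, for example, in [16]. Our two ingredients are classical as well. The operation $\circ$ below is the composition of sign vectors from oriented matroid theory [3]. Choosing the smallest ratio is the device of the simplex method and of Rockafellar's conformal decomposition [15].

Our contribution is the form of the induction. It ranges over all vectors of a subspace, zeros included, and over all tie-breaking sets. As a result, a single coordinatewise identity replaces both the perturbation argument and the analysis of walls.

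## 3 Algorithms

### 3.1 Preparation

Let $L\subseteq\mathbb R^n$ be the row space of the count table. It has dimension $d$ and consists of the vectors $v$ with $v_i=(\Theta,\mathbf x_i)$ for some $\Theta\in\mathbb R^k$. For such a vector,

$$v_i/\|\mathbf x_i\|=\theta_k+\sum_{c<k}(\theta_c-\theta_k)\,y_{ic},$$

and the right side is an arbitrary affine function of $\mathbf y_i$. The cuts are therefore the sets $\{i:v_i>0\}$ and $\{i:v_i\ge0\}$ with $v\in L$. (Constant functions give $\emptyset$ and $N$, which a distant hyperplane also gives.)

The space $L$ contains the positive vector $w=(\|\mathbf x_i\|)_{i\in N}$. For small $\epsilon>0$, replace $v$ by $v-\epsilon w$ for an open cut and by $v+\epsilon w$ for a closed cut. This shows that every cut equals $\{i:v_i>0\}$ for some $v\in L$ with no zero coordinate.

**Theorem 3.1.** *The vertices of $Conv(P)$ are exactly the stamp points of the cuts.*

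**Proof.** A vertex is a point that is the only maximizer over $P$ of some linear function $(\Theta,\cdot)$. The sum $(\Theta,\mathbf x(V))=\sum_{i\in V}v_i$ is maximized by the cut $V=\{i:v_i>0\}$, so every vertex comes from a cut. If $v$ has no zero coordinate, no other group attains the maximum, so every cut gives a vertex. □

### 3.2 Pivot Enumeration Algorithm

For $v\in\mathbb R^n$ and $T\subseteq N$, define

$$v\circ T=\{i: v_i>0\}\cup\{i\in T: v_i=0\}.$$

Thus the sign of $v_i$ decides whether $i$ is taken, and $T$ decides the ties. The cuts are the groups $v\circ\emptyset$ with $v\in L$.

**Lemma 3.1.** *Let $u,v\in\mathbb R^n$ with $u\ne0$, and let $T\subseteq N$. There is an index $j$ with $u_j\neq0$ such that $t=v_j/u_j$ satisfies*

$$v\circ T=(v-tu)\circ(tu\circ T).$$

**Proof.** Among the indices with $u_j\ne0$, choose one that minimizes $|v_j/u_j|$. Then $|tu_i|\le|v_i|$ for every $i$. If $v_i-tu_i\neq0$, this number therefore has the same sign as $v_i$, and that sign decides $i$ on both sides. If $v_i=tu_i$, the right side leaves $i$ to $tu\circ T$, which decides it just as $v\circ T$ does. □

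The vector $v-tu$ vanishes at $j$. The group $tu\circ T$ depends on $t$ only through its sign. So we can lower the dimension by trying every index and every sign.

**Algorithm 3.1 (Pivot Enumeration).** The procedure $\mathrm{Enum}(U,T)$ takes a nonzero subspace $U\subseteq L$ and a set $T\subseteq N$.

1. Take any nonzero $u\in U$.
2. For each $\sigma\in\{-1,0,1\}$:
   - If $\dim U=1$, report $\sigma u\circ T$ and its stamp point.
   - Otherwise, for each $j$ with $u_j\ne0$, call $\mathrm{Enum}(U_j,\sigma u\circ T)$, where $U_j=\{v\in U:v_j=0\}$.

**Theorem 3.2.** *$\mathrm{Enum}(U,T)$ reports exactly the groups $v\circ T$ with $v\in U$, possibly with repetitions. Given a basis of $U$, it takes $O(n^{\dim U})$ time and $O(n)$ working space.*

**Proof.** The first claim is clear if $\dim U=1$. Otherwise $\dim U_j=\dim U-1$ whenever $u_j\ne0$. By induction, the reported groups are $v'\circ(\sigma u\circ T)$ with $v'\in U_j$ for such a $j$. By Lemma 3.1, every $v\circ T$ with $v\in U$ has this form, with $v'=v-tu$ and $\sigma=\operatorname{sign}t$. Conversely, $v'\circ(\sigma u\circ T)=(v'+\epsilon\sigma u)\circ T$ for small $\epsilon>0$.

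For the cost, let $u$ be the first basis vector. The vectors $b-(b_j/u_j)u$, where $b$ runs over the other basis vectors, form a basis of $U_j$. Each call thus needs $O(n)$ time and space of its own. It makes at most $3n$ calls, and the recursion has depth $\dim U-1$. □

**Proof of the Main Theorem.** Parts 1 and 2 are Lemma 2.1 and Theorem 3.1. By Theorem 3.2, $\mathrm{Enum}(L,\emptyset)$ lists exactly the cuts, and hence the vertices, within the stated bounds. Each report is determined by a sequence of $d-1$ distinct indices and $d$ signs. A combination of $d-1$ atomic points therefore contributes at most $(d-1)!\,3^d$ groups, which proves Part 3. To maximize a quasiconvex function, keep the best group reported. □

**Example 3.1.** Let the count table have rows $a=(2,1,0,0)$, $b=(0,1,2,0)$, and $c=(0,0,0,1)$. The points $\mathbf y_1,\mathbf y_2,\mathbf y_3$ are collinear. The vector $v=2a-3b+c$ defines the cut $\{1,4\}$, which the algorithm reaches along the following path.

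| Current $v$ | $u$ | $j$ | $t$ | New $T$ |
|---|---|---|---|---|
| $(4,-1,-6,1)$ | $a$ | 2 | $-1$ | $\emptyset$ |
| $(6,0,-6,1)$ | $b-a$ | 1 | $-3$ | $\{1\}$ |
| $(0,0,0,1)$ | $c$ | none | $1$ | $\{1,4\}$ |

The last vector $c$ describes the line through the three collinear points. The set $\{1\}$, computed one step earlier, distributes them.

**Remark 3.1.** If $d=k$, the last vector $u$ always describes the hyperplane through the $k-1$ chosen projected points. The groups $\pm u\circ T$ are its two sides, with ties resolved by $T$.

Every cut occurs in this form, because the branch $\sigma=0$ can be omitted when the bases are computed from the table by elimination. To see this, represent the cut by a vector $v$ with no zero coordinate, and move $\Theta$ slightly so that its coordinates are linearly independent over $\mathbb Q$. The path given by Lemma 3.1 writes $v=t_1u^{(1)}+\dots+t_du^{(d)}$ in a rational basis of $L$. Each $t_m$ is a nonzero rational linear form in $\Theta$, so none vanishes.

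### 3.3 Faster Variants

The last levels of the recursion can be replaced by a sweep. This gives the $O(n\log n)$ bound for $k=2$ in [5], [13], and the $O(n^{k-1})$ bound for $k\ge3$ that [13] obtains by citation.

Only the latter bound uses an outside result: the vertices, edges, and cells of an arrangement of $n$ lines in the plane, with their incidences, can be constructed in $O(n^2)$ time and space, degenerate cases included [10].

**Corollary 3.1.** *For fixed $k\ge2$, a value group maximizing a quasiconvex function can be found in $O(n^{k-1}\log n)$ time. For fixed $k\ge3$, it can be found in $O(n^{k-1})$ time with $O(n^2)$ space.*

**Proof.** Stop the recursion as soon as $\dim U\le2$. There are $O(n^{k-2})$ such calls, and in each we must find the best group $v\circ T$ with $v\in U$. Let $a,b$ span $U$. Up to a positive factor, $v=\sigma a+sb$ with $\sigma\in\{-1,0,1\}$ and $s\in\mathbb R$.

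Fix $\sigma$. As $s$ increases, the membership of $i$ changes at most once, at the zero of $\sigma a_i+sb_i$. Sort these zeros, and visit them and the intervals they bound in order, updating the stamp point. Then write out the best group. This takes $O(n\log n)$ time per call.

For the second bound, stop as soon as $\dim U\le3$, which leaves $O(n^{k-3})$ calls. Let $a,b,c$ span $U$, and write $v=\sigma a+sb+s'c$ up to a positive factor. For fixed $\sigma$, each nonconstant coordinate $v_i$ vanishes on a line of the $(s,s')$-plane. The group $v\circ T$ is constant on each face of the arrangement of these lines.

Merge equal lines, construct the arrangement, and traverse its vertex–edge and edge–cell incidences depth first. A step can change the membership of $i$ only if the line of $i$ contains the smaller of the two faces. For each $i$, this holds for $O(n)$ incidences. All stamp points are thus obtained in $O(n^2)$ time per call. □

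## 4 Concluding Remarks

For a fixed number of target values, all vertices of the hull of stamp points can be listed by Gaussian elimination on the count table, branching on a pivot and a sign. Correctness rests on one observation: eliminating at the smallest ratio never reverses a sign, and the signs that it erases can be read from the vector subtracted. The same argument covers repeated points, many points on one hyperplane, and tables of deficient rank.

The running time is still exponential in $k$, and a vertex may be reported many times. We have made no experiments and claim no practical advantage over the heuristics of [13].

## References

[1] D. Avis and K. Fukuda, "Reverse Search for Enumeration," *Discrete Applied Math.*, vol. 65, pp. 21-46, 1996.

[2] W. Ben-Ameur and J. Neto, "A Polynomial-Time Recursive Algorithm for Some Unconstrained Quadratic Optimization Problems," *Discrete Applied Math.*, vol. 159, no. 16, pp. 1689-1698, 2011.

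[3] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G.M. Ziegler, *Oriented Matroids*, second ed. Cambridge Univ. Press, 1999.

[4] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge Univ. Press, 2004.

[5] L. Breiman, J.H. Friedman, R.A. Olshen, and C.J. Stone, *Classification and Regression Trees*. Wadsworth, 1984.

[6] D. Burshtein, V. Della Pietra, D. Kanevsky, and A. Nádas, "Minimum Impurity Partitions," *Annals of Statistics*, vol. 20, no. 3, pp. 1637-1646, 1992.

[7] P.A. Chou, "Optimal Partitioning for Classification and Regression Trees," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 13, no. 4, pp. 340-354, 1991.

[8] D. Coppersmith, S.J. Hong, and J.R.M. Hosking, "Partitioning Nominal Attributes in Decision Trees," *Data Mining and Knowledge Discovery*, vol. 3, pp. 197-217, 1999.

[9] A. Deza and L. Pournin, "A Linear Optimization Oracle for Zonotope Computation," arXiv:1912.02439, 2019.

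[10] H. Edelsbrunner, J. O'Rourke, and R. Seidel, "Constructing Arrangements of Lines and Hyperplanes with Applications," *SIAM J. Computing*, vol. 15, no. 2, pp. 341-363, 1986.

[11] H. Edelsbrunner, R. Seidel, and M. Sharir, "On the Zone Theorem for Hyperplane Arrangements," *SIAM J. Computing*, vol. 22, no. 2, pp. 418-429, 1993.

[12] F.K. Hwang, S. Onn, and U.G. Rothblum, "A Polynomial Time Algorithm for Vertex Enumeration and Optimization over Shaped Partition Polytopes," arXiv:math/9704226, 1997.

[13] Y. Morimoto, T. Fukuda, and T. Tokuyama, "Algorithms for Finding Attribute Value Group for Binary Segmentation of Categorical Databases," *IEEE Trans. Knowledge and Data Eng.*, 2002, doi:10.1109/TKDE.2002.1047767.

[14] S. Onn, "Convex Discrete Optimization," arXiv:math/0703575, 2007.

[15] R.T. Rockafellar, "The Elementary Vectors of a Subspace of $R^N$," *Combinatorial Mathematics and Its Applications*, Univ. of North Carolina Press, pp. 104-127, 1969.

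[16] "Generating $k$-Facets by Induction on the Dimension," arXiv:1112.1562, 2011.
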